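\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A tangent line proof of Azuma-Hoeffding bounds for urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Dasgupta's exponential bounds for two color urns with a
stochastic replacement matrix, with the same rates and an explicit constant. It uses
Hoeffding's lemma and the fact that a convex function lies above its tangents, and
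needs no expansion in martingale differences and no estimates of products. With a
suitable norm the same argument covers any finite number of colors, including complex
eigenvalues and Jordan blocks of any size.
\end{abstract}

{\bf 2020 Subject classification:} Primary: 60E15, 60F10, Secondary: 60C05.

\section{Introduction}

An urn holds nonnegative amounts of $d$ colors, listed at time $n$ in a row vector
$\bC_n$. We are given a nonrandom probability vector $\bC_0$ and a nonrandom
$d \times d$ stochastic matrix $R$. At each step a color is drawn with probability
proportional to its amount, and the corresponding row of $R$ is added to the urn.
The total amount just before the $n$th draw is therefore $n$. If $\bchi_n$ is the
unit row vector marking the $n$th color drawn, and $\mathcal{F}_n$ is generated by
the first $n$ draws, then $\bC_n = \bC_{n-1} + \bchi_n R$ and
$E(\bchi_n | \mathcal{F}_{n-1}) = \bC_{n-1}/n$. With $\bY_n = \bC_n - E\bC_n$ this gives
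\begin{equation}\label{drift}
E\bC_n = (E\bC_{n-1})\Big(I + \frac{R}{n}\Big), \qquad
E(\bY_n | \mathcal{F}_{n-1}) = \bY_{n-1}\Big(I + \frac{R}{n}\Big).
\end{equation}

For irreducible $R$ the proportions $\bC_n/(n+1)$ converge almost surely to the
stationary distribution $\bpi$ of $R$; see Janson \cite{janson04} for this and for the
limit laws of the fluctuations. Dasgupta \cite{dasgupta} proved deviation bounds that
hold for every $n$. His main result, Theorem 2.1 there, concerns two colors and a right
eigenvector $\bxi$ with eigenvalue $\lambda \in (-1,1)$. It says that
$P(\bY_{n+1}\bxi > (n+1)t) \leq e^{-ct^2 f(n)}$ for all $t > 0$, with $c > 0$ and $f$
increasing. His proof gives $f(n)$ of order $n$, $n/\log n$ or $n^{2-2\lambda}$
according as $\lambda$ is below, equal to or above $1/2$, and we regard these rates as
part of the theorem. He also treats three colors with real eigenvalues.

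The proof in \cite{dasgupta} has four steps. It expands $\bY_n\bxi$ in martingale
differences with weights $\prod_{k=j+1}^n (1 + \lambda/k)$, applies Azuma's inequality
\cite{azuma}, estimates the weights uniformly in $j$ and $n$ by Euler's formula for the
gamma function, and compares the sum of their squares with an integral, case by case.
Peres and Qin \cite[Lemma 2.5]{peresqin} take the same steps for the elephant random
walk, with harmonic sums in place of the gamma function. Janson \cite{janson25} takes
them, with Burkholder's inequality, to bound moments of general balanced urns.

Here the weights never appear. We follow a single number, the best constant $a_n$ in a
Gaussian bound for the moment generating function. Hoeffding's lemma applied to the
last draw gives a recursion for $a_n$. Applied to all draws at once it gives
$a_n \leq n^2$, which disposes of the $1/n^2$ term in that recursion. What is left is
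Euler's scheme for a differential equation with an explicit convex solution, so one
tangent line inequality yields all three rates.

The ingredients are classical. The constant $a_n$ is, up to normalization, the squared
sub-Gaussian norm of Buldygin and Kozachenko \cite{bk}. Conditioning a moment generating
function on the previous step is how Azuma's inequality itself is proved, and Frikha
and Menozzi \cite{frikha} use it for stochastic approximation. Bounding such recursions
by comparison and induction goes back to Chung \cite{chung}. A version of his lemma
based on convexity is due to Jiang, Li, Milzarek and Qiu \cite{jiang}, and Neri and Pinto
\cite{neri} use an induction of this type for second moments of urns. Our contribution
is the way these are combined, through the crude bound on $a_n$ and the function
$v_\mu$ below.

Section 2 contains the whole proof of the two color theorem. In section 3 we repeat it
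with a norm in place of the absolute value. This recovers the three color bounds of
\cite{dasgupta}, and covers the complex eigenvalues and larger Jordan blocks left
aside there.

\section{Two colors}

Let $\bC_n = (W_n, B_n)$, and let $\bxi = (\xi_1, \xi_2)^T$ be a real vector with
$R\bxi = \lambda\bxi$, $-1 < \lambda < 1$. For irreducible $R$ one may take
$\bxi = (\pi_2, -\pi_1)^T$, in which case $\bC_n\bxi = W_n - (n+1)\pi_1$ measures the
deviation of the first color from its limiting share.

The only result we quote for the proof is Hoeffding's lemma \cite{hoeffding}: if a
random variable $Z$ takes its values in an interval of length $\ell$, then
\begin{equation}\label{hoeffding}
E e^{Z} \leq e^{EZ + \ell^2/8}.
\end{equation}
The rates are described by the function, defined for $\mu \geq 0$ and $x \geq 1$,
\begin{equation}\label{v}
v_\mu(x) = x\int_1^x y^{2\mu - 2}\,dy =
\begin{cases}
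(x^{2\mu} - x)/(2\mu - 1), & \mu \neq 1/2,\\
x\log x, & \mu = 1/2.
\end{cases}
\end{equation}
It has $v_\mu(1) = 0$, $v_\mu'(x) = 1 + 2\mu v_\mu(x)/x$ and
$v_\mu''(x) = 2\mu x^{2\mu-2} \geq 0$. Thus it lies above its tangent at $n$, which says
\begin{equation}\label{tangent}
v_\mu(n+1) \geq \Big(1 + \frac{2\mu}{n}\Big)v_\mu(n) + 1, \qquad n \geq 1.
\end{equation}

\begin{theorem}\label{two}
Let $\lambda \in (-1,1)$ and $\mu = \max(\lambda, 0)$, and let $c > 0$ satisfy
$c\lambda^2(\xi_1 - \xi_2)^2 \leq 1$. Then for all $n \geq 0$ and $t > 0$,
\[
P\Big(\bC_{n+1}\bxi - \prod_{j=0}^n\Big(1 + \frac{\lambda}{j+1}\Big)\bC_0\bxi
> (n+1)t\Big) \leq e^{-ct^2 f(n)},
\]
where $f(n) = (n+1)^2/v_\mu(n+2)$. The function $f$ is increasing, and is asymptotic to
$(1-2\mu)n$ for $\lambda < 1/2$, to $n/\log n$ for $\lambda = 1/2$, and to
$(2\lambda-1)n^{2-2\lambda}$ for $\lambda > 1/2$.
\end{theorem}

{\bf Proof:} By (\ref{drift}) the term subtracted is $E\bC_{n+1}\bxi$. Put
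$X_n = \sqrt{c}\,\bY_n\bxi$, and let $a_n$ be the least nonnegative number such that
\[
E e^{sX_n} \leq e^{a_n s^2/8} \quad \mbox{for all real } s.
\]
Each draw adds to $\sqrt{c}\,\bC_n\bxi$ one of the numbers $\sqrt{c}\,\lambda\xi_1$,
$\sqrt{c}\,\lambda\xi_2$, which differ by at most 1. Hence $X_n$ lies in an interval of
length $n$, and by (\ref{hoeffding}) $a_n$ exists and is at most $n^2$.

Given $\mathcal{F}_{n-1}$, the variable $X_n$ lies in an interval of length 1 and has
mean $(1 + \lambda/n)X_{n-1}$. So (\ref{hoeffding}) also gives
$E e^{sX_n} \leq e^{s^2/8} E e^{s(1+\lambda/n)X_{n-1}}$. Since
$\lambda^2 a_{n-1}/n^2 \leq 1$, we get
\begin{equation}\label{recursion}
a_n \leq \Big(1 + \frac{\lambda}{n}\Big)^2 a_{n-1} + 1
\leq \Big(1 + \frac{2\mu}{n}\Big)a_{n-1} + 2.
\end{equation}
As $a_0 = 0 = v_\mu(1)$, induction with (\ref{tangent}) gives $a_n \leq 2v_\mu(n+1)$.
For $x > 0$, Markov's inequality with $s = 2x/v_\mu(n+2)$ now yields
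\[
P(X_{n+1} > x) \leq e^{-sx + s^2 v_\mu(n+2)/4} = e^{-x^2/v_\mu(n+2)},
\]
and $x = \sqrt{c}\,(n+1)t$ gives the required bound.

Finally, $1/f(n)$ is $(n+2)/(n+1)$ times the average of the decreasing function
$y^{2\mu-2}$ over $[1, n+2]$, so $f$ is increasing. Its asymptotics are read off
from (\ref{v}). \hfill $\Box$

{\bf Remark:} The proof applies unchanged to a real eigenvector with eigenvalue in
$(-1,1)$ of a $d$ color urn, with $\max_i \xi_i - \min_i \xi_i$ in place of
$\xi_1 - \xi_2$. Lower tails are obtained from $-\bxi$.

\section{More colors, with real, complex or repeated eigenvalues}

Now let $R$ be any $d \times d$ stochastic matrix. Write $|\cdot|_\infty$ for the maximum
norm on $\mathbb{C}^d$. Then $|R\bth|_\infty \leq |\bth|_\infty$, and so every eigenvalue
has $|\lambda| \leq 1$. For integers $m, n \geq 1$ put
\[
V_n(\lambda, m) =
\begin{cases}
n, & \re\lambda < 1/2,\\
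n(1 + \log n)^{2m-1}, & \re\lambda = 1/2,\\
n^{2\re\lambda}(1 + \log n)^{2m-2}, & \re\lambda > 1/2.
\end{cases}
\]
These are the squares of the orders in Janson's moment bounds
\cite[Theorem 3.3]{janson25}. The tail bounds of this section could also be deduced from
Azuma's inequality and his estimates for matrix products
\cite[Lemmas 6.1 and 6.2]{janson25}. We avoid those estimates by using a norm in which
the nilpotent part of $R$ is small, a standard device of matrix analysis (compare
\cite[Lemma 5.6.10]{horn}). In this norm a Jordan vector behaves like an eigenvector
with a slightly larger eigenvalue.

\begin{proposition}\label{jordan}
Let $\lambda$ be an eigenvalue of $R$, and let $\bxi \in \mathbb{C}^d$ satisfy
$(R - \lambda I)^m\bxi = \boldsymbol{0}$. There is $K > 0$ such that for all $n \geq 1$
and all real $s$,
\[
E e^{s\re(\bY_n\bxi)} \leq e^{Ks^2 V_n(\lambda, m)}
\qquad \mbox{and} \qquad
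|E\bC_n\bxi|^2 \leq K V_n(\lambda, m).
\]
\end{proposition}

{\bf Proof:} Put $N = R - \lambda I$ and $\mu = \max(\re\lambda, 0)$, and let
$0 < \epsilon \leq 1$. On the $R$-invariant space $H = \ker N^m$ use the norm
\[
\|\bth\| = \max_{0 \leq k < m} \epsilon^{-k}|N^k\bth|_\infty .
\]
It satisfies $|\bth|_\infty \leq \|\bth\|$ and $\|N\bth\| \leq \epsilon\|\bth\|$. Hence
\begin{equation}\label{norm}
\Big\|\Big(I + \frac{R}{n}\Big)\bth\Big\|^2
\leq \Big(\Big|1 + \frac{\lambda}{n}\Big| + \frac{\epsilon}{n}\Big)^2\|\bth\|^2
\leq \Big(1 + \frac{2(\mu + \epsilon)}{n} + \frac{4}{n^2}\Big)\|\bth\|^2 .
\end{equation}
Let $a_n$ be the least nonnegative number such that
$E e^{\re(\bY_n\bth)} \leq e^{a_n\|\bth\|^2/2}$ for all $\bth \in H$. A draw changes
$\re(\bC_n\bth)$ by an amount in $[-\|\bth\|, \|\bth\|]$. As in section 2,
(\ref{hoeffding}) and (\ref{drift}) therefore give $a_n \leq n^2$ and
\[
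E e^{\re(\bY_n\bth)} \leq e^{\|\bth\|^2/2}\, E e^{\re(\bY_{n-1}(I + R/n)\bth)}.
\]
With (\ref{norm}) these show $a_n \leq (1 + 2(\mu+\epsilon)/n)a_{n-1} + 5$, so
$a_n \leq 5v_{\mu+\epsilon}(n+1)$ by (\ref{tangent}).

For the mean, let $b_n$ be the maximum of $|E\bC_n\bth|^2$ over the unit ball of $H$. The
total amount in the urn is $n+1$, so $b_n \leq (n+1)^2$. By (\ref{drift}) and
(\ref{norm}), $b_n \leq (1 + 2(\mu+\epsilon)/n)b_{n-1} + 4$. Since
$b_1 \leq 4 \leq 4v_{\mu+\epsilon}(2)$, we get $b_n \leq 4v_{\mu+\epsilon}(n+1)$ for
$n \geq 1$, again by (\ref{tangent}).

Now $\|\bxi\| \leq \epsilon^{1-m}\max_{k<m}|N^k\bxi|_\infty$, and the bounds just proved
hold for every pair $n, \epsilon$. Taking $\bth = s\bxi$ in the first and $\bth = \bxi$ in
the second, it remains to choose $\epsilon$, possibly depending on $n$, so that
$\epsilon^{2-2m}v_{\mu+\epsilon}(n+1) = O(V_n(\lambda, m))$. If $\mu < 1/2$, any fixed
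$\epsilon < 1/2 - \mu$ will do, by (\ref{v}). If $\mu \geq 1/2$, take
$\epsilon = 1/(1 + \log n)$. The integral in (\ref{v}) shows that
\[
v_{\mu+\epsilon}(n+1) \leq (n+1)^{2\epsilon}v_\mu(n+1) \leq e^2 v_\mu(n+1),
\]
and the closed form of $v_\mu$ gives the required order. \hfill $\Box$

Every vector is a sum of generalized eigenvectors of $R$, so the next statement applies
to every real linear combination of the color counts.

\begin{theorem}\label{many}
Let $\bu = \bxi_1 + \cdots + \bxi_r$ be a real vector, where
$(R - \lambda_i I)^{m_i}\bxi_i = \boldsymbol{0}$ for eigenvalues $\lambda_i$ of $R$, and
put $V_n = \max_i V_n(\lambda_i, m_i)$. There is $c > 0$ such that for all $n \geq 0$ and
$t > 0$,
\[
P(\bC_{n+1}\bu - E\bC_{n+1}\bu > (n+1)t) \leq e^{-ct^2(n+1)^2/V_{n+1}}.
\]
If no $\lambda_i$ equals 1, then $(n+1)^2/V_{n+1}$ may be replaced by a positive
increasing function $f(n)$ that agrees with it for all large $n$.
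\end{theorem}

{\bf Proof:} Let $K$ be the largest of the constants that Proposition \ref{jordan} gives
for the $\bxi_i$. By convexity of the exponential,
\[
E e^{s\bY_n\bu} \leq \frac{1}{r}\sum_{i=1}^r E e^{rs\re(\bY_n\bxi_i)}
\leq e^{Kr^2s^2V_n}.
\]
Markov's inequality gives the bound with $c = 1/(4Kr^2)$. If no $\lambda_i$ equals 1,
then every $\re\lambda_i < 1$. For large $n$ the ratio $n^2/V_n$ then has the form
$n^\alpha(1 + \log n)^{-\beta}$ with $\alpha > 0$, so it is eventually increasing.
Lowering finitely many of its values produces $f$. \hfill $\Box$

For $d = 3$ and two real eigenvectors this is Theorem 3.1 of \cite{dasgupta}, with the
same rates. The case $m_i \leq 2$ gives the bounds for a repeated real eigenvalue that
come from Propositions 3.1 and 3.2 there. For nonzero $\lambda < 1/2$ it also removes
the factor $(1 + \log n)^2$ in the second of those propositions.

{\bf Remark:} Suppose $R$ is irreducible. Then 1 is an algebraically simple eigenvalue,
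and the generalized eigenvectors for the other eigenvalues span
$\{\bth : \bpi\bth = 0\}$. This space contains
$\bu = \boldsymbol{e}_j - \pi_j\boldsymbol{1}$, where $\boldsymbol{e}_j$ is the $j$th unit
column vector and $\boldsymbol{1}$ is the column of ones. For this choice
$\bC_n\bu = \bC_n\boldsymbol{e}_j - (n+1)\pi_j$, and its mean is $O(\sqrt{V_n}) = o(n)$ by
Proposition \ref{jordan}. So Theorem \ref{many}, applied to $\pm\bu$, controls the
deviation of each color from its limiting share.

\section{Concluding remarks}

The variance explains why so crude a bound as $a_n \leq n^2$ is enough. For a real
eigenvector, the covariance of $\bC_{n-1}\bxi$ and $\bchi_n\bxi$ is
$\Var(\bC_{n-1}\bxi)/n$, so that
\[
\Var(\bC_n\bxi) = \Big(1 + \frac{2\lambda}{n}\Big)\Var(\bC_{n-1}\bxi)
+ \lambda^2\Var(\bchi_n\bxi).
\]
For $\lambda \geq 0$ the last expression in (\ref{recursion}) thus has exactly the
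coefficient that governs the variance, and again a bounded additive term. Dropping the
square, and replacing a negative $\lambda$ by zero, cost only a constant factor in the
exponent, which we have not tried to optimize.

\end{document}
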